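# Cores for First-Order Logic Programs: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a first-order logic program is acyclic with respect to an injective level mapping, then its single-step operator can be approximated uniformly by sigmoidal networks with one hidden layer. The standard proof passes through the topology of the Cantor set and then invokes a universal approximation theorem. We give a short, self-contained proof whose main tools are the geometric and the exponential series. It works for embeddings of every dimension and every base greater than two. The same construction shows that the recurrent network, started on any embedded interpretation, reaches and keeps the supported model to a prescribed accuracy. No claim is made that the networks are small.

*Key words:* Core Method, Neural-Symbolic Integration, Acyclic Logic Programs, Sigmoidal Networks, Exponential Sums

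## 1. Introduction

A first-order logic program speaks about infinitely many ground atoms, whereas a neural network has finitely many units. The core method [11,12] reconciles the two by coding interpretations as real vectors and letting a feed-forward network imitate the single-step operator of the program. Its basic theorem says that three layers suffice for any accuracy, provided that the program is acyclic with respect to an injective level mapping. This was shown in [12] and extended to multi-dimensional codes by Bader, Hitzler and Hölldobler [2, Theorem 21].

In [2], the space of interpretations is compact, the coding is shown to be a homeomorphism, and the coded operator is therefore continuous on a compact set. The network is then supplied by Funahashi's theorem [9], whose proof rests on Fourier analysis. The direct constructions in [2,3,4] avoid that theorem, but they either use a one-dimensional code or replace the sigmoidal units by a winner-take-all layer.

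Here we prove the theorem directly, for ordinary sigmoidal units in every dimension. Up to a given accuracy, the operator is a finite table indexed by disjoint cubes. The indicator of each cube is a limit of functions $e^{-g}$, where $g$ is an explicit sum of exponentials. Expanding $e^{-g}$ as a power series yields sums of exponentials again, and these need only one hidden layer. The proof uses no compactness, no continuity of the operator and no density theorem.

Sections 2 and 3 fix the notation and the claim. Section 4 contains the whole proof, and Section 5 treats iteration and the scope of the hypotheses. Further and related work are discussed in Sections 6 and 7, and Section 8 concludes.

## 2. Technical Preliminaries

### 2.1. *Logic Programs*

A *logic program* $\mathcal P$ is a set of clauses $A\leftarrow L_1\wedge\dots\wedge L_c$, where the head $A$ is an atom and the $L_i$ are literals. Let $\mathcal B$ be the countably infinite set of ground atoms. An *interpretation* is a subset $I\subseteq\mathcal B$. The *single-step operator* $T_{\mathcal P}$ sends $I$ to the set of heads of those ground instances of clauses whose bodies are true in $I$. Its fixed points are the *supported models* of $\mathcal P$.

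**Definition 1** *An* injective $m$-dimensional level mapping *assigns to each $A\in\mathcal B$ a* level *$l(A)\in\mathbb N^+$ and a* dimension *$d(A)\in\{1,\dots,m\}$, such that distinct atoms receive distinct pairs. We order the atoms lexicographically by these pairs. A program is* acyclic *with respect to the mapping if, in every ground instance of a clause, all body atoms precede the head.*

For $m=1$ this is the usual notion. For $m>1$ it includes the case where body atoms have strictly smaller level than the head. It also admits the running example of [2], in which the two levels may coincide.

**Example 2** The program with the clauses $e(0)$, $\;e(s(X))\leftarrow o(X)$ and $o(X)\leftarrow\neg e(X)$ is acyclic with respect to $e(s^j(0))\mapsto(j+1,1)$ and $o(s^j(0))\mapsto(j+1,2)$. ⋆

We fix an injective level mapping and write $I|_n$ for the set of atoms in $I$ of level at most $n$. This set has at most $mn$ elements. In an acyclic program no body atom has a greater level than its head, so

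$$I|_n=J|_n\quad\text{implies}\quad T_{\mathcal P}(I)|_n=T_{\mathcal P}(J)|_n. \tag{1}$$

### 2.2. *Artificial Neural Networks*

We fix a *sigmoidal* function $\sigma:\mathbb R\to\mathbb R$, i.e., a bounded function with limits $0$ at $-\infty$ and $1$ at $+\infty$.

**Definition 3** *A* 3-layer network *with $m$ inputs computes, at each output unit, a finite sum*

$$x\mapsto\sum_j c_j\,\sigma(w_j\cdot x-\theta_j)\qquad(w_j\in\mathbb R^m,\ c_j,\theta_j\in\mathbb R).$$

*A* core *is such a network with $m$ outputs. A real function on a set $X\subseteq\mathbb R^m$ is* approximable *if it is a uniform limit on $X$ of such sums.*

Linear combinations and uniform limits of approximable functions are approximable.

Funahashi's theorem, as used in [2], allows any non-constant, bounded, increasing, continuous activation function. These are all covered. Such a function becomes sigmoidal after an affine change of its values, and the additive constant can be supplied by a hidden unit with zero input weights.

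## 3. The Core Method

We use the embedding of [2,12]. Let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors of $\mathbb R^m$, and fix a real number $b>2$.

**Definition 4** *The* embedding *of an interpretation $I$ is*

$$\iota(I)=\sum_{A\in I}b^{-l(A)}\,\mathbf e_{d(A)}.$$

*We say that $T_{\mathcal P}$ can be* approximated arbitrarily well *if for every $\varepsilon>0$ there is a core $N$ with $\|N(\iota(I))-\iota(T_{\mathcal P}(I))\|_\infty\le\varepsilon$ for all $I$.*

Theorem 21 of [2] asserts this property for acyclic programs. Injectivity of the level mapping is a standing assumption there, and Example 13 below shows why it is needed. Feeding the output of a core back to its input gives the *recurrent network*, which computes the iterates $N^t$.

## 4. Connectionist Representation of Acyclic Programs

### 4.1. *The Underlying Intuition*

The atoms up to level $n$ confine $\iota(I)$ to a small cube, and by (1) this cube determines the cube of $T_{\mathcal P}(I)$. The network therefore only has to recognize the cube in which its input lies.

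The obvious way to do so takes two hidden layers. The first tests the $2m$ faces of the cube, and the second combines the answers. If both stages are built from exponentials, however, the identity $e^{v\cdot x}e^{w\cdot x}=e^{(v+w)\cdot x}$ lets us multiply out the second stage, and a single layer remains.

### 4.2. *The Construction*

There are three steps: (i) Separate the cubes. (ii) Collapse two layers of exponentials into one sigmoidal layer. (iii) Recognize the cubes and assemble the core.

**Separate the cubes:** Put

$$\lambda_n=\sum_{j>n}b^{-j}=\frac{b^{-n}}{b-1},\qquad \gamma_n=b^{-n}-\lambda_n=\frac{b-2}{b-1}\,b^{-n}>0.$$

**Definition 5** *The* cube of level $n$ *of an interpretation $I$ is $H_n(I)=\iota(I|_n)+[0,\lambda_n]^m$. The union of the finitely many cubes of level $n$ is denoted by $X_n$.*

Each dimension has at most one atom per level, so $\iota(I)\in H_n(I)$.

**Lemma 6** *If $I|_n\ne J|_n$, then there is a dimension $d$ such that $|x_d-y_d|\ge\gamma_n$ for all $x\in H_n(I)$ and $y\in H_n(J)$.*

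**Proof** Let $A$ be an atom of least level $l\le n$ on which $I$ and $J$ differ, say $A\in I\setminus J$, and let $d=d(A)$. The atoms of level below $l$ contribute the same amount $s$ to coordinate $d$ for both interpretations. Hence $x_d\ge s+b^{-l}$, whereas $y_d\le s+\sum_{l<j\le n}b^{-j}+\lambda_n=s+\lambda_l$. Thus $x_d-y_d\ge\gamma_l\ge\gamma_n$. □

In particular, a point of $H_n(I)$ determines $I|_n$, and $\iota$ is injective.

**Example 7** For the program of Example 2 with $b=4$ and $n=1$, there are four squares of side $1/12$, with lower left corners in $\{0,1/4\}^2$. The operator sends the two left squares to the upper right one, and the two right squares to the lower right one. ⋆

**Collapse two layers of exponentials:** An *exponential sum* is a finite sum $\sum_j a_je^{w_j\cdot x}$ with $a_j\in\mathbb R$ and $w_j\in\mathbb R^m$. Sums and products of exponential sums are again exponential sums.

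**Lemma 8** *If $g$ is an exponential sum, then $e^{-g}$ is approximable on every bounded set $X\subseteq\mathbb R^m$.*

**Proof** Since $g$ is bounded on $X$, the exponential sums $\sum_{j=0}^{R}(-g)^j/j!$ converge uniformly to $e^{-g}$ as $R\to\infty$. So it suffices to approximate a single function $e^{w\cdot x}$. Writing $t=w\cdot x$, we have to approximate $e^t$ on a half-line $t\le\tau$.

For the logistic function $\sigma(t)=1/(1+e^{-t})$ one unit is enough, because

$$K\sigma(t-\ln K)=\frac{e^t}{1+e^t/K}\longrightarrow e^t\qquad(K\to\infty)$$

uniformly for $t\le\tau$.

For general $\sigma$ we use a staircase. Given $h>0$, take an integer $r\ge e^\tau/h$ and put $t_j=\ln(jh)$ for $1\le j\le r$. Let $\chi$ be the indicator of $[0,\infty)$. For $t\le\tau$, the sum $h\sum_j\chi(t-t_j)=h\lfloor e^t/h\rfloor$ is within $h$ of $e^t$. Choose $\delta>0$ such that the $t_j$ are at least $2\delta$ apart, and then $K$ such that $|\sigma(Ku)-\chi(u)|\le 1/r$ whenever $|u|\ge\delta$. For each $t$, at most one $j$ satisfies $|t-t_j|<\delta$. Hence

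$$\Big|\,e^t-h\sum_{j=1}^r\sigma\big(K(t-t_j)\big)\Big|\le h+h+h\,(1+\sup|\sigma|),$$

and $h$ was arbitrary. □

**Recognize the cubes and assemble the core:** The next lemma is the point at which earlier proofs need a general approximation theorem. Here one formula suffices.

**Lemma 9** *Every real function on $X_n$ which is constant on each cube of level $n$ is approximable.*

**Proof** By linearity, it suffices to treat the indicator of one cube $H=\prod_d[u_d,v_d]$. For $k\ge1$ consider the exponential sum

$$g_k(x)=\frac1k\sum_{d=1}^m\Big(e^{k(u_d-x_d)}+e^{k(x_d-v_d)}\Big). \tag{2}$$

On $H$ no exponent is positive, so $0<g_k\le 2m/k$. At a point of any other cube, some exponent is at least $k\gamma_n$ by Lemma 6, so $g_k\ge e^{k\gamma_n}/k$. Therefore $e^{-g_k}$ converges to the indicator of $H$, uniformly on $X_n$. Each $e^{-g_k}$ is approximable by Lemma 8, and hence so is the limit. □

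**Theorem 10** *Let $\mathcal P$ be acyclic with respect to the injective $m$-dimensional level mapping which defines $\iota$. Let $b>2$ and let $\sigma$ be sigmoidal. Then for every $n\ge1$ there is a core $N$ such that*

$$N\big(H_n(I)\big)\subseteq H_n\big(T_{\mathcal P}(I)\big)\quad\text{for all interpretations } I. \tag{3}$$

*In particular, $\|N(\iota(I))-\iota(T_{\mathcal P}(I))\|_\infty\le b^{-n}/(b-1)$ for all $I$, so $T_{\mathcal P}$ can be approximated arbitrarily well.*

**Proof** For $x\in H_n(I)$, let $F(x)$ be the center of $H_n(T_{\mathcal P}(I))$. By Lemma 6 and (1), $F$ is well defined on $X_n$ and constant on each cube. By Lemma 9, each coordinate of $F$ is within $\lambda_n/2$ of the output of some 3-layer network. Placing these $m$ hidden layers side by side gives a core which satisfies (3). Finally, $N(\iota(I))$ and $\iota(T_{\mathcal P}(I))$ both lie in the cube $H_n(T_{\mathcal P}(I))$, whose side is $\lambda_n$. □

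Since the cubes are disjoint, the output of $N$ determines the truth value in $T_{\mathcal P}(I)$ of every atom up to level $n$. This is approximation *to degree $n$* in the sense of [2].

## 5. Consequences and Scope

**Model generation** The output of a core is usually not an embedded interpretation, so a bound on the error of one step does not by itself control iteration. The inclusion (3), however, can be iterated as it stands. No contraction estimate is needed, and hence no further condition on $b$.

**Corollary 11** *Under the assumptions of Theorem 10, $\mathcal P$ has a unique supported model $M$. If $N$ satisfies (3), then $\|N^t(x)-\iota(M)\|_\infty\le\lambda_n$ for all $t\ge mn$ and all $x\in X_n$, in particular for every embedded interpretation $x$.*

**Proof** List the atoms in order as $A_1,A_2,\dots$. By acyclicity, whether $A_j\in T_{\mathcal P}(I)$ depends only on $I\cap\{A_1,\dots,A_{j-1}\}$. So the equation $M=T_{\mathcal P}(M)$ defines $M$ uniquely by recursion on $j$. By induction on $t$, the interpretation $T_{\mathcal P}^t(I)$ agrees with $M$ on $A_1,\dots,A_t$. For $t\ge mn$ these atoms include all those of level at most $n$. Hence (3) gives $N^t(H_n(I))\subseteq H_n(T_{\mathcal P}^t(I))=H_n(M)$. □

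**Other programs** The argument in [2] uses acyclicity only to obtain continuity of $T_{\mathcal P}$, following [10]. The present proof has the same reach. The hypothesis below is that continuity, written in its uniform form.

**Proposition 12** *Let $\iota$ be as in Definition 4, and let $\mathcal P$ be any program. Suppose that for every $n$ there is an $n'$ such that $I|_{n'}$ determines $T_{\mathcal P}(I)|_n$. Then $T_{\mathcal P}$ can be approximated arbitrarily well.*

**Proof** Repeat the proof of Theorem 10 on $X_{n'}$, with $F(x)$ the center of $H_n(T_{\mathcal P}(I))$ for $x\in H_{n'}(I)$. □

The hypothesis holds whenever, for each ground atom, the ground clauses with that head mention only finitely many atoms. This covers finite programs without local variables. It also covers programs which are acyclic with respect to an injective level mapping other than the one defining $\iota$. For continuous $\sigma$, acyclicity without injectivity is not enough.

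**Example 13** Consider the program $\{p\leftarrow q(X)\}$ over a language with infinitely many ground terms $t_1,t_2,\dots$. It is acyclic with respect to the non-injective mapping $p\mapsto2$, $q(t_j)\mapsto1$. For any embedding as in Definition 4, we have $\iota(\{q(t_j)\})\to0=\iota(\emptyset)$. But $T_{\mathcal P}(\{q(t_j)\})=\{p\}$ and $T_{\mathcal P}(\emptyset)=\emptyset$. So no continuous network has uniform error below $b^{-l(p)}/2$. ⋆

**Other units** The activation function was used only to approximate $e^{w\cdot x}$ on bounded sets. This function is also the uniform limit there, as $h\downarrow0$, of $e^{w\cdot x-h\|x\|_2^2}$, which is a multiple of a Gaussian centered at $w/(2h)$. Hence Theorem 10, Corollary 11 and Proposition 12 also hold for Gaussian radial basis function networks with freely chosen centers and widths.

For a winner-take-all layer, Lemma 6 alone suffices. In the maximum norm, each point of $X_n$ is strictly closer to the center of its own cube than to any other center. So one unit per cube computes $F$ exactly.

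## 6. Further Work

The proof is an existence argument with explicit ingredients, and it is not meant as a practical design. The parameter $k$ in (2) grows exponentially with $n$, and the degree of the Taylor polynomial in Lemma 8 grows exponentially with $k$. It would be interesting to know how few sigmoidal units suffice for (3) when $m\ge2$. Corollary 11 also leaves aside initial activations in the gaps between the cubes, which occur in the experiments of [2].

## 7. Related Work

The approximation theorem is due to [12], and was generalized in [10] and [2]. The embedding, the cubes (called hyper-squares there) and the idea of a piecewise constant approximation are taken from [2,3,4]. Lemma 6 is a quantitative form of the injectivity argument in [2], and the stabilization argument in Corollary 11 is standard, cf. [8]. The explicit sigmoidal networks in [2,4] place steps between consecutive intervals of the real line, which is a one-dimensional device. The survey [5] reports further details of sigmoidal and radial basis constructions in the thesis [1], which we have not consulted.

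Besides [9], the classical proofs of universal approximation use the Hahn–Banach and Riesz theorems [7] or the Stone–Weierstrass theorem [13]. The shortest route known to us observes that exponential or trigonometric sums form an algebra, applies Stone–Weierstrass, and finishes with a staircase in one variable; see [13,16]. The algebra property and the approximation of $e^t$ in Lemma 8 are standard ingredients of that route. Our proof keeps these two easy parts. It replaces Stone–Weierstrass, together with the topology needed to apply it, by the two estimates following (2).

The elementary proofs of universal approximation in [15] and [17] use three and two hidden layers, respectively, and [17] obtains one hidden layer for finite input sets. They therefore do not yield Theorem 10. Recognizing a box with two sigmoidal layers is well known, e.g. [14], and $e^{-g_k}$ is an exponential variant of that device. It is also related to the step polynomials $(1-t^j)^{k^j}$ used in the elementary proof of the Stone–Weierstrass theorem in [6]. What we contribute is the use of (2) to collapse the box test to one hidden layer, and the resulting direct proof of (3).

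## 8. Conclusion

For programs which are acyclic with respect to an injective level mapping, the approximation theorem of the core method follows from three facts:

(i) The cubes of a given level are separated by a positive gap.

(ii) If $g$ is an exponential sum, then one hidden layer approximates $e^{-g}$ on bounded sets.

(iii) On the union of the cubes, the indicator of each cube is a uniform limit of such functions.

The resulting core maps cubes into cubes, which gives both the approximation of the single-step operator and the generation of the supported model.

## References

[1] S. Bader. *Neural-Symbolic Integration.* PhD thesis, Technische Universität Dresden, 2009.

[2] S. Bader, P. Hitzler, and S. Hölldobler. Connectionist model generation: A first-order approach. *Neurocomputing*, 71:2420–2432, 2008.

[3] S. Bader, P. Hitzler, S. Hölldobler, and A. Witzel. A fully connectionist model generator for covered first-order logic programs. In *Proceedings of IJCAI-07*, pages 666–671, 2007.

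[4] S. Bader, P. Hitzler, and A. Witzel. Integrating first-order logic programs and connectionist systems – a constructive approach. In *Proceedings of the IJCAI-05 Workshop on Neural-Symbolic Learning and Reasoning*, 2005.

[5] T.R. Besold, A. d'Avila Garcez, S. Bader, et al. Neural-symbolic learning and reasoning: A survey and interpretation. arXiv:1711.03902, 2017.

[6] B. Brosowski and F. Deutsch. An elementary proof of the Stone–Weierstrass theorem. *Proceedings of the American Mathematical Society*, 81:89–92, 1981.

[7] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, 2:303–314, 1989.

[8] M. Fitting. Metric methods, three examples and a theorem. *Journal of Logic Programming*, 21(3):113–127, 1994.

[9] K.-I. Funahashi. On the approximate realization of continuous mappings by neural networks. *Neural Networks*, 2:183–192, 1989.

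[10] P. Hitzler, S. Hölldobler, and A.K. Seda. Logic programs and connectionist networks. *Journal of Applied Logic*, 2(3):245–272, 2004.

[11] S. Hölldobler and Y. Kalinke. Towards a massively parallel computational model for logic programming. In *Proceedings of the ECAI94 Workshop on Combining Symbolic and Connectionist Processing*, pages 68–77, 1994.

[12] S. Hölldobler, Y. Kalinke, and H.-P. Störr. Approximating the semantics of logic programs by recurrent neural networks. *Applied Intelligence*, 11:45–58, 1999.

[13] K. Hornik, M. Stinchcombe, and H. White. Multilayer feedforward networks are universal approximators. *Neural Networks*, 2:359–366, 1989.

[14] S. Langer. Approximating smooth functions by deep neural networks with sigmoid activation function. arXiv:2010.04596, 2020.

[15] C. Monico. An elementary proof of a universal approximation theorem. arXiv:2406.10002, 2024.

[16] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

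[17] C. Sung. Geometric separation and constructive universal approximation with two hidden layers. arXiv:2602.12482, 2026.
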